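# ADAPTIVE DESIGN WITH SWITCHING COSTS AND SINGULAR ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

Responses $y_i=M(x_i,\theta)+\varepsilon_i$ with standard normal errors are observed at $n$ adaptively chosen levels, where $n$ is known. Each level incurs a loss, and each change of level a fixed charge. For real analytic models with a compact parameter set, we find the least coefficient of $\log n$ in the expected cost, among designs that obey prescribed power bounds at all parameter values. The result holds at almost every $\theta$ whose best level is unique, nondegenerate, and locally determined by the mean response observed there. Two principles of the theory for finitely many levels fail. Changes of level are no longer asymptotically free; their price comes from an optimal stopping problem, which we solve for scalar root finding. Also, information $\log n$ against each misleading alternative no longer suffices. The necessary and sufficient amount is governed by a log canonical threshold, and this changes the answer even in simple linear regression. No nondegeneracy is assumed of the alternatives.

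## 1. Introduction

Consider the regression model

$$y_i=M(x_i,\theta)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

in which the $\varepsilon_i$ are independent standard normal vectors in $R^q$. The following conditions are in force throughout.

(1.2) The levels lie in a set $X\subset R^d$ that is a finite union of disjoint compact boxes of any dimensions, points included. The parameter lies in a compact semialgebraic set $\Theta\subset R^p$.

(1.3) The function $M$ and a loss function $\ell$ are real analytic near $X\times\Theta$, and $M(\cdot,\theta)\neq M(\cdot,\lambda)$ on $X$ when $\theta\ne\lambda$.

One may think of the boxes as treatments and of their points as doses. A *design* specifies, for each $n$, a possibly randomized rule for choosing $x_i$ from the earlier observations. Let $L(x,\theta)=\ell(x,\theta)-\min_X\ell(\cdot,\theta)$, let $K_n$ be the number of $i<n$ with $x_{i+1}\ne x_i$, and fix $\kappa\ge0$. The *cost* of the design is

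$$R_n(\theta)=E_\theta\Big\{\sum_1^nL(x_i,\theta)+\kappa K_n\Big\}.\tag{1.4}$$

Lai and Robbins found two logarithmic laws for such costs. In [9] they showed that stochastic approximation of a root $\theta$ with unknown slope $\beta$ and error variance $\sigma^2$ can achieve $\sum_1^n(x_i-\theta)^2\sim(\sigma^2/\beta^2)\log n$; see Wei [17] for several dimensions. Their scheme changes the level at every step. Its fluctuations supply information of order $\log n$ about $\beta$ without deliberate experiment. In [10] they showed that, with finitely many treatments, one must collect information $\log n$ against each alternative that agrees with the truth at the best treatment but calls for another. Graves and Lai [8] expressed the resulting constant as a linear program. With finitely many treatments, a charge for switching does not alter the constant [2].

It is tempting to join these laws by crediting the information supplied by the first against the requirement of the second. This gives a wrong answer. A continuum of levels contains polynomially many cells of width $n^{-1/2}$, and a single alternative may deceive the design in many of them. The chance of being deceived in any one cell must then be much smaller than $1/n$. We now give the correct formula.

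Call an interior point $\theta$ of $\Theta$ *regular* if $\ell(\cdot,\theta)$ has a unique minimizer $\xi(\theta)$, this lies in the relative interior of its box, and $H(\theta)=\frac12\partial_x^2\ell(\xi(\theta),\theta)$ is positive definite along the box. The regular points form an open set on which $\xi$ is analytic. Put $J(\theta)=(\partial_\theta M)(\xi(\theta),\theta)$. Let $U$ be the set of regular points having a neighborhood in which $J$ has constant rank, denoted by $k$, and

$$\ker J\subset\ker\xi'.\tag{1.5}$$

Condition (1.5) says that, to first order, the best level cannot move unless the response observed there moves. It holds at a simple root in root finding, and whenever $X$ is finite. For $\theta\in U$, let $A$ be a $d\times k$ matrix such that

$$AA^T=\Gamma=\xi'(J^TJ)^+\xi'^T,$$

where $+$ denotes the generalized inverse.

The first ingredient describes how long a level is held. Let $W$ be a standard Wiener process in $R^k$, and let

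$$dZ=\tfrac12Z\,ds+dW,\qquad Z(0)=0.\tag{1.6}$$

A *holding rule* is a randomized stopping time $\tau$ such that $E\tau>0$ and both $\tau$ and $\max_{s\le\tau}|Z(s)|$ are bounded. Set

$$\Sigma_\tau=\mathbf I+\frac{E\int_0^\tau ZZ^T\,ds}{E\tau},\qquad S_\tau=A\Sigma_\tau A^T.\tag{1.7}$$

By rotation invariance, the choice of $A$ will not matter.

The second ingredient measures how widely an alternative $\lambda\in\Theta$ can deceive. Write

$$\Delta_{\theta\lambda}(x)=M(x,\theta)-M(x,\lambda),\qquad G_\lambda(\theta)=\Delta_{\theta\lambda}(\xi(\theta)),\qquad D_{\theta\lambda}=\Delta_{\theta\lambda}'(\xi(\theta)),$$

and define

$$\gamma(\theta,\lambda)=\sup\{a\ge0:\ L(\xi(\cdot),\lambda)\,|G_\lambda(\cdot)|^{-2a}\text{ is integrable near }\theta\},\qquad h=1+\tfrac12k-\gamma.\tag{1.8}$$

Here $0^0=1$ and $0\cdot\infty=0$. If $G_\lambda(\theta)\neq0$, then $h=-\infty$. Suppose that $G_\lambda(\theta)=0$ and $L(\xi(\theta),\lambda)>0$. Then $h=1$ if $G_\lambda'(\theta)$ has the largest possible rank $k$, and $h=1+\frac12k$ if $G_\lambda$ vanishes identically. If $k=1$ and the zero has order $j$, then $h=\frac32-\frac1{2j}$.

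Finally, fix a subanalytic function $\rho:\Theta\to[0,1]$ that vanishes on $U$. A design is *good at* $\lambda$ if $R_n(\lambda)=O(n^{\rho(\lambda)+\epsilon})$ for every $\epsilon>0$. It is *good* if this holds at every $\lambda\in\Theta$. The usual requirement is $\rho\equiv0$; other choices accommodate models in which some parameter values force a polynomial cost. Define

$$c(\theta)=\inf\Big\{\operatorname{tr}(HS_\tau)+\frac{\kappa}{E\tau}+\int L(x,\theta)\,d\nu(x)\Big\},\tag{1.9}$$

the infimum being over holding rules $\tau$ and finitely supported measures $\nu$ on $X$ such that

$$\tfrac12\operatorname{tr}(D_{\theta\lambda}S_\tau D_{\theta\lambda}^T)+\tfrac12\int|\Delta_{\theta\lambda}|^2d\nu\ \ge\ h(\theta,\lambda)-\rho(\lambda)\qquad\text{for all }\lambda\in\Theta.\tag{1.10}$$

We shall see that $c(\theta)$ is finite on $U$.

**THEOREM 1.** *Assume* (1.1)–(1.3).

(i) *For every good design and every $\epsilon>0$, the Lebesgue measure of*
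$$\{\theta\in U:\ R_n(\theta)\le(c(\theta)-\epsilon)\log n\}$$
*tends to* 0. *In particular, $\limsup R_n(\theta)/\log n\ge c(\theta)$ for almost every $\theta\in U$.*

(ii) *Suppose that some design is good at every point outside $U$, as is automatic if $\rho=1$ there. Then there is a good design with $\limsup R_n(\theta)/\log n=c(\theta)$ for almost every $\theta\in U$.*

Up to a null set, this covers all the regular points at which a logarithmic cost is possible.

**THEOREM 2.** *Assume* (1.1)–(1.3). *For every design, $\limsup n^{-1/2}R_n(\theta)>0$ at almost every regular $\theta\notin U$.*

The next two results isolate the two new effects. The first concerns the linear model of [9] with unknown slope. Let $F(z)=e^{-z^2/2}\int_0^ze^{t^2/2}dt$. Put $f(0)=1$, and for $\pi>0$ put

$$f(\pi)=\frac a{F(a)},\quad\text{where }a>0\text{ solves}\quad \frac{2a}{F(a)}\int_0^aF(z)\,dz-a^2=\pi.\tag{1.11}$$

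**COROLLARY 1.** *Let $X=[0,1]$, $M=\beta(x-\theta)$ and $\ell=(x-\theta)^2$, with $(\theta,\beta)\in[0,1]\times[\beta_1,\beta_2]$ and $0<\beta_1<\beta_2$. At every interior parameter point, whatever $\rho$ is,*
$$c(\theta,\beta)=\beta^{-2}f(\kappa\beta^2).$$

**COROLLARY 2.** *Let $\kappa=0$, $\rho\equiv0$, $X=\{0\}\cup[1,2]$ and $M=\alpha+\beta x$, with $(\alpha,\beta)$ in a square centered at the origin. Let $\ell=M^2+b\,1_{\{x\ne0\}}$, where $b>0$ is the price of giving any treatment. Good designs exist. At an interior parameter point with $1<-\alpha/\beta<2$ and $s_0=b^{1/2}/|\alpha|<1$,*

$$c(\alpha,\beta)=1+(1-s_0^2)\Big[\max\Big\{3,\frac2{(1-s_0)^2}\Big\}-1\Big].\tag{1.12}$$

As $b\downarrow0$, (1.12) tends to 3. The constant of [9], in these units, is 1. The Graves–Lai program gives the limit 2, and so does (1.9) if $h$ is capped at its classical value 1. The difference is caused by one singular alternative, $M\equiv0$.

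**REMARKS.** (a) Exact constants for general structured models with finitely many decisions are obtained in [4], [6] and [8]. The nonasymptotic theory of Wagenmaker and Foster [15] uses a positive gap between the best decision and the others. For finite $X$ and $\rho\equiv0$, (1.9) reduces to the Graves–Lai program. For continuous controls, Liu [12] determines the order of the minimax regret in linear-quadratic problems. Theorem 2 is of a familiar kind (see Ziemann and Sandberg [19]) and is included to delimit Theorem 1.

(b) Yu, Banerjee and Ritov [18] stress the practical cost of changing levels in root finding, and hold each level until a sequential test ends. Threshold resetting of a diffusion, which solves (1.9) in Corollary 1, is studied by Åström and Bernhardsson [3]. Exponents such as $\gamma$ are central to Watanabe's theory [16] of singular marginal likelihoods. The counting of distinguishable parameter values in Lemma 6 follows an idea of Rissanen [14].

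(c) Unlike [9], we assume a parametric model, normal errors and a known horizon. The design of Section 4 establishes attainability and is not offered as a practical algorithm.

Section 2 contains the geometric preparations. The lower bounds are proved in Section 3, the design is constructed in Section 4, and the corollaries are derived in Section 5.

## 2. Local structure and singular alternatives

The letter $C$ denotes constants that may change from line to line. A bar denotes an arithmetic mean, and $|F|$ the Lebesgue measure of a set $F$. We often use Hardy's inequality $\sum_1^T|\bar a_i|^2\le4\sum_1^T|a_i|^2$ and its integral form. Put $\mu(\theta)=M(\xi(\theta),\theta)$.

The first lemma shows that, near a point of $U$, the design problem is a root-finding problem.

**LEMMA 1.** *Each $\theta_0\in U$ has a neighborhood $N=\{|u|,|v|<\eta_0\}$, in analytic coordinates $\theta=(u,v)\in R^k\times R^{p-k}$ centered at $\theta_0$, with closure in $U$ and with the following properties. The pair $(\xi,\mu)$ depends only on $u$ and is bi-Lipschitz in $u$. One may take $A=\partial_u\xi(0)$ at $\theta_0$. There is a $q\times k$ matrix $J_0$ with orthonormal columns such that, for $\theta=(u,v)\in N$, $|u'|<\eta_0$, $x\in X$ and $\lambda\in\Theta$,*

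$$|M(\xi(u'),\theta)-\mu(u')-J_0(u-u')|\le\min\{\tfrac14,\ C(|u|+|v|+|u'|)\}\,|u-u'|,\tag{2.1}$$

$$C^{-1}|x-\xi(u)|^2\le L(x,\theta)\le C|x-\xi(u)|^2,\tag{2.2}$$

$$|L(x,\lambda)-L(\xi(u),\lambda)|\le\tfrac12L(\xi(u),\lambda)+C|x-\xi(u)|^2.\tag{2.3}$$

**PROOF.** The derivative of $(\xi,\mu)$ is $(\xi',\ \partial_xM\,\xi'+J)$. By (1.5) its kernel is $\ker J$, so the rank theorem gives the coordinates. The matrix $J_0=(\partial_uM)(\xi(\theta_0),\theta_0)$ has rank $k$, and a linear change of $u$ makes its columns orthonormal. Since $\Gamma$ does not depend on the coordinates, the statement about $A$ follows.

As $\mu(u')=M(\xi(u'),(u',v))$, the mean value theorem gives (2.1) for small $\eta_0$. Regularity and compactness give (2.2). The functions $L(\cdot,\lambda)$ are nonnegative and have uniformly bounded second derivatives. Hence their gradients along a box satisfy $|\nabla L|^2\le CL$ on compact subsets of its relative interior. Taylor's formula now gives (2.3), which is trivial for $x$ in another box. □

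Write $V_\eta=\{|u|,|v|\le\eta\}$. If $\lambda=(u,v)\in N$, then $|G_\lambda(u')|\ge\frac34|u-u'|$ and $L(\xi(u'),\lambda)\le C|u-u'|^2$. Therefore

$$h(\theta,\lambda)\le0\qquad\text{for }\theta,\lambda\in N.\tag{2.4}$$

By (1.3) and compactness, there is a finitely supported measure $\nu_0$ with

$$\tfrac12\int|\Delta_{\theta_0\lambda}|^2d\nu_0\ge4\qquad\text{for all }\lambda\notin N.\tag{2.5}$$

Since $h\le1+\frac12k$, this shows that $c(\theta_0)<\infty$.

"Subanalytic" will always mean globally subanalytic. We use three known facts.

(S1) Subanalytic sets are closed under Boolean operations and projections. The boundary of such a set is null. If $Y$ is subanalytic and nonempty, then $\overline Y\setminus Y$ has smaller dimension than $Y$. A subanalytic family of nonempty sets has a subanalytic selection. See [7].

(S2) For a subanalytic family of sets $Y_z\subset R^m$, the set of $z$ with $|Y_z|<\infty$ is subanalytic. On it, $|Y_z|$ is a polynomial in finitely many positive subanalytic functions of $z$ and their logarithms (Comte, Lion and Rolin [5]).

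(S3) Let $g(z,\delta)$ be positive and subanalytic. Outside a closed subanalytic set of $z$ with empty interior, one has, locally in $z$ and for small $\delta>0$, $g=\delta^a g_1(z,\delta^{1/m})$. Here $a$ is rational, $m$ is a positive integer, and $g_1$ is analytic and positive near $\delta=0$ (Pawłucki [13]).

By (S1), the set $U$ and the functions $L$, $\xi$ and $G$ are subanalytic.

**LEMMA 2.** *Let $g(z,\delta)=\int T(z,\delta,t)\,dt$ be finite, where $T\ge0$ is subanalytic. There is a closed subanalytic set $Y$ with empty interior such that, on each connected open set of $z$ disjoint from $Y$, one of the following holds locally uniformly as $\delta\downarrow0$. Either $g$ is eventually zero, or $g(z,\delta)/\phi(\delta)$ converges to an analytic function that is not identically zero. Here $\phi(\delta)=\delta^a|\log\delta|^l$, with $a$ rational and $l\ge0$ an integer.*

**PROOF.** By (S2) and (S3), $g$ has locally a convergent expansion $\sum_{l\le l_0}\sum_{j\ge j_0}g_{jl}(z)\delta^{j/m}(\log\delta)^l$ with analytic coefficients. The coefficients are unique, so they are analytic throughout the connected set. Take the dominant term whose coefficient is not identically zero, if there is one. □

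For rational $a,b\ge0$, let $B_{ab}(\theta)$ be the set of $\lambda$ such that $\rho(\lambda)\le b$ and $L(\xi(\cdot),\lambda)|G_\lambda|^{-2a}$ is integrable in no neighborhood of $\theta$. This family is subanalytic, by (S2) applied to the region under the graph. If $\lambda\in B_{ab}(\theta)$, then $G_\lambda(\theta)=0$ and

$$h(\theta,\lambda)-\rho(\lambda)\ge1+\tfrac12k-a-b.$$

Conversely, $\lambda\in B_{ab}(\theta)$ whenever $a>\gamma(\theta,\lambda)$ and $b\ge\rho(\lambda)$.

Consider the countably many sets $\{\theta\in U:B_{ab}(\theta)\cap\Omega\ne\emptyset\}$, where $\Omega$ is an open ball with rational center and radius. Call $\theta_0\in U$ *generic* if it lies on the boundary of none of them. By (S1), almost every point of $U$ is generic.

**LEMMA 3.** *Let $\theta_0$ be generic and $c'>c(\theta_0)$. There are a pair $(\tau,\nu)$ whose value in* (1.9) *at $\theta_0$ is less than $c'$, and numbers $\omega,r_0\in(0,\frac12)$, with the following property. Let $I_0(\lambda)$ and $I_1(\lambda)$ be the two terms on the left of* (1.10) *at $\theta_0$. The ball $|\theta-\theta_0|\le r_0$ lies in $N$, and for $\theta$ in this ball and $\lambda\notin N$,*

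$$I_1(\lambda)\ge\omega,\qquad I_0(\lambda)+I_1(\lambda)\ge h(\theta,\lambda)-\rho(\lambda)+2\omega.\tag{2.6}$$

*For an arbitrary $\theta_0\in U$, the same holds with some finite $c'$.*

**PROOF.** Take a feasible pair of value less than $c'$, and let $I(\lambda)$ be its left side in (1.10). Choose $\omega$ so small that adding $\omega\nu_0$ to $\nu$ keeps the value below $c'$. By (2.5), it suffices to show that $I(\lambda)\ge h(\theta,\lambda)-\rho(\lambda)-2\omega$ for all $\lambda$ and all $\theta$ near $\theta_0$.

Otherwise this fails along sequences $\theta_j\to\theta_0$ and $\lambda_j\to\lambda$. Since $I\ge0$, we may assume that $\gamma(\theta_j,\lambda_j)$ and $\rho(\lambda_j)$ have finite limits. For rational $a,b$ slightly above these limits, we have $I(\lambda)<1+\frac12k-a-b$, and $\lambda_j\in B_{ab}(\theta_j)$ for large $j$. As $\theta_0$ is generic, every rational ball containing $\lambda$ meets $B_{ab}(\theta_0)$. This contradicts feasibility and the continuity of $I$.

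For the last assertion, take $\nu=(p+2)\nu_0$. □

By (2.4) and (2.6), the same pair is feasible at all points close to $\theta_0$. Thus $c$ is upper semicontinuous at generic points, and hence Lebesgue measurable.

An alternative may be misleading only on a thin set of parameter values, and a design could treat that set specially. The next lemma shows that it cannot do so for a whole family of alternatives.

**LEMMA 4.** *Let $O$ be an open ball with closure in $U$, and let $\lambda(\vartheta)\in B_{ab}(\vartheta)$ be a subanalytic selection on $O$. Put*

$$T_\delta(\vartheta,\theta)=L(\xi(\theta),\lambda(\vartheta))\,1\{|G_{\lambda(\vartheta)}(\theta)|^2\le\delta\},\qquad\vartheta,\theta\in O.$$

*For every $\alpha>0$ there is $\alpha'>0$ such that, for all small $\delta$ and all measurable $F,F'\subset O$ with $|F|\ge\alpha$ and $|O\setminus F'|\le\alpha'$,*

$$\int_{F'}\int_FT_\delta(\vartheta,\theta)\,d\theta\,d\vartheta\ge\alpha'\delta^a.\tag{2.7}$$

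**PROOF.** Define

$$g_1(\vartheta,r,\delta)=\int_{|\theta-\vartheta|<r}T_\delta\,d\theta,\qquad g_2(\theta,r,\delta)=\int_{|\vartheta-\theta|<r}T_\delta\,d\vartheta.$$

Apply Lemma 2 to both functions, with $r$ included among the parameters. By (S1), the closure of the part of the exceptional set where $r>0$ meets $\{r=0\}$ in a set of dimension less than $p$. Hence almost every point of $O$ is the center of a ball $O'\subset O$ such that $O'\times(0,r_1)$ avoids the exceptional set for some $r_1>0$.

Let $O''$ be the concentric ball of half the radius, and take $r_1$ smaller than half the radius of $O''$. Finitely many such balls $O''$ cover $O$ apart from measure $\alpha/2$. After decreasing $\alpha$, we may therefore assume that $F\subset O''$.

If $g_1(\vartheta,r,\delta)=O(\delta^{a'})$ for some $a'>a$, summation over dyadic values of $|G|$ would contradict $\lambda(\vartheta)\in B_{ab}(\vartheta)$. So $g_1$ has an order $\phi_1(\delta)\ge\delta^a$. Let $O''_r$ be the $r$-neighborhood of $O''$. Fubini's theorem gives

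$$\int_{O''}g_1\,d\vartheta\le\int_{O''_r}g_2\,d\theta.$$

It follows that $g_2$ is not eventually zero, and that its order $\phi_2$ satisfies $\phi_1\le C\phi_2$.

Fix $r$ for which the limit of $g_2/\phi_2$ is positive almost everywhere. Then $\int_Fg_2\,d\theta\ge\alpha_1\phi_2$ for small $\delta$, with $\alpha_1>0$ independent of $F$. Also $g_1\le C\phi_2$ uniformly on $O''_r$. The left side of (2.7) is consequently at least

$$\int_Fg_2\,d\theta-\int_{O''_r\setminus F'}g_1\,d\vartheta\ge(\alpha_1-C\alpha')\phi_2(\delta).$$

This proves (2.7) for small $\alpha'$. □

## 3. Lower bounds for the cost

Fix a good design, a generic $\theta_0$ and a number $c'>0$. Write $w_i=x_i-\xi(\theta)$. By (2.2), if $\theta\in N$ and

$$R_n(\theta)\le c'\log n,\tag{3.1}$$

then $E_\theta\sum_1^n|w_i|^2\le C\log n$. Say that a statement about $(\theta,n)$ holds *typically* if, for some neighborhood of $\theta_0$, the measure of the set of its points at which (3.1) holds and the statement fails tends to 0.

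For $Q$ positive semidefinite and $\pi\ge0$, let $|x|_Q^2=x^TQx$ and

$$g(Q,\pi)=\inf_\tau\{\operatorname{tr}(QS_\tau)+\pi/E\tau\}.$$

Here and below, $S_\tau$, $A$, $\Gamma$ and $H$ are evaluated at $\theta_0$.

**LEMMA 5.** *For $Q$ positive definite, $\pi\ge0$ and $\delta,\epsilon>0$, typically*

$$E_\theta\Big\{\sum_1^n|w_i|_Q^2\,1\{|w_i|\le\delta\}+\pi K_n\Big\}\ge(g(Q,\pi)-\epsilon)\log n.\tag{3.2}$$

**PROOF.** We shall choose a large $\Lambda$ and then a small $\eta<1/\Lambda$; the constants $C$ depend on neither. Suppose that, for infinitely many $n$, (3.1) holds and (3.2) fails on a subset of $V_\eta$ whose measure is bounded away from 0. Draw $(u,v)$ uniformly from this subset. Let $E$ include this randomization, and take $n$ large.

*Reduction to a location model.* Put $\tilde u_1=0$. Let $\tilde u_{i+1}$ minimize the distance from $(\xi(u'),\mu(u'))$ to $(\bar x_i,\bar y_i)$ over $|u'|\le\eta$. The bi-Lipschitz property and Hardy's inequality give $E\sum_1^n|\tilde u_i-u|^2\le C\log n$. Define $e_i$ by

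$$y_i-M(x_i,(\tilde u_i,v))+J_0\tilde u_i=J_0u+e_i+\varepsilon_i.$$

Then $|e_i|\le C(\eta+|w_i|)|\tilde u_i-u|$. Since $|\tilde u_i-u|\le2\eta$, we obtain $E\sum_1^n|e_i|^2\le C\eta^2\log n$.

Realize the $\varepsilon_i$ as the unit increments of a Wiener process $W$ in $R^q$, and put

$$Y(t)=tJ_0u+\int_0^te_{\lceil s\rceil}\,ds+W(t),\qquad m(t)=\frac{J_0^TY(t)}{1+t}.$$

Let $\mathcal G_t$ be generated by $v$, the randomization of the design, and $Y$ up to time $t$. Then $x_{i+1}$ is $\mathcal G_i$-measurable. Set

$$\psi(t)=E(J_0u+e_{\lceil t\rceil}\mid\mathcal G_t)-J_0m(t).$$

By the innovation theorem ([11], Chapter 7), $dY=(J_0m+\psi)\,dt+d\tilde W$ for a $\mathcal G_t$-Wiener process $\tilde W$. Hence

$$dm=J_0^T(\psi\,dt+d\tilde W)/(1+t).\tag{3.3}$$

Compare this with the model in which $e_i=0$ and $u$ is standard normal and independent of $v$. In that model $\psi=0$. By Girsanov's formula, the Kullback–Leibler divergence of our model from it on $\mathcal G_n$ is $\frac12E\int_0^n|\psi|^2dt$. This is at most the divergence when $u$ is also observed, which is $O(1)+\frac12E\sum|e_i|^2$.

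Write $\|a\|^2=E\int_0^n|a(t)|^2dt/\log n$, and define $\|a\|_Q$ similarly. We have shown that

$$\|\psi\|\le C\eta,\qquad\|E(u\mid\mathcal G_t)-m(t)\|\le C\eta.\tag{3.4}$$

Moreover,

$$(1+t)(u-m(t))=u-J_0^TW(t)-J_0^T\int_0^te_{\lceil s\rceil}\,ds.\tag{3.5}$$

Hardy's inequality therefore gives $\|A(u-m)\|_Q^2=\operatorname{tr}(Q\Gamma)+O(\eta)$.

*Decomposition of the error.* Project $x_i$, in the $Q$-norm, onto the smallest $Q$-ball centered at $\xi(\theta_0)$ that contains $\xi(V_\eta)$. Call the result $x'(t)$ for $i-1\le t<i$. Then

$$\|x'-\xi(u)\|_Q^2\le\frac1{\log n}E\sum_1^n|w_i|_Q^21\{|w_i|\le\delta\}+C\eta^2\delta^{-2}.\tag{3.6}$$

Cut $[0,n]$ at the changes of level and at the times $\Lambda^j-1$, $j\ge0$. Let $t^*$ be the last cut not exceeding $t$, so that $1+t\le\Lambda(1+t^*)$. By (3.5) and the inequalities of Doob and Hardy, $\|u-m(t^*)\|\le C\Lambda$.

Expand $\xi(u)$ about the projection of $m(t^*)$ onto $\{|u'|\le\eta\}$, where $\partial_u\xi=A+O(\eta)$. Together with (3.3), this gives

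$$x'(t)-\xi(u)=P(t)-A(u-m(t))+e^*(t),\qquad P(t)=z(t^*)-AJ_0^T\int_{t^*}^t\frac{d\tilde W(s)}{1+s}.$$

Here $z(t^*)$ is known at the cut, and

$$|e^*(t)|\le C\eta|u-m(t^*)|+\frac{C\Lambda}{1+t}\int_0^t|\psi|\,ds.$$

Thus $\|e^*\|\le C\Lambda\eta$ and $\|P\|\le C$. Since $P$ is adapted, (3.4) bounds the cross term between $P$ and $A(u-m)$ by $C\eta$. Therefore

$$\|x'-\xi(u)\|_Q^2\ge\|P\|_Q^2+\operatorname{tr}(Q\Gamma)-C\Lambda\eta.\tag{3.7}$$

*The intervals between cuts.* Condition on the past at a cut $t^*<n$, and put $1+t=(1+t^*)e^s$. The process $Z^*(s)=(1+t)^{1/2}P(t)$ has drift $\frac12Z^*$ and diffusion matrix $\Gamma$, and $|P|_Q^2\,dt=|Z^*|_Q^2\,ds$. The next cut occurs at a bounded stopping time $\tau$ in the new scale.

A nonzero initial value is of no advantage. Indeed, choose coordinates in which $Q$ is the identity and $\Gamma$ is diagonal. In each coordinate, start a second process at 0 with the same noise, and reverse its noise once it equals the negative of the first. The second process has the law of $AZ$, and each of its coordinates is at most that of $Z^*$ in absolute value.

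A stopping time for a filtration in which the driving noise is a Wiener process has the same joint law with that noise as a randomized stopping time. Truncating at exit times and using monotone convergence, we obtain, conditionally,

$$E\int_0^\tau|Z^*|_Q^2\,ds+\pi\ge\{g(Q,\pi)-\operatorname{tr}(Q\Gamma)\}E\tau.$$

The durations $\tau$ add up to $\log(1+n)$, and there are at most $K_n+1+\log(1+n)/\log\Lambda$ of them. Sum over the intervals and use (3.6) and (3.7). The mean of the left side of (3.2) is then at least

$$\{g(Q,\pi)-2\pi/\log\Lambda-C\Lambda\eta-C\eta^2\delta^{-2}\}\log n.$$

This is a contradiction for suitable $\Lambda$ and $\eta$. □

**LEMMA 6.** *If $\lambda_0\in B_{ab}(\theta_0)$ and $\epsilon>0$, then typically*

$$\tfrac12E_\theta\sum_1^n|\Delta_{\theta\lambda_0}(x_i)-G_{\lambda_0}(\theta)|^2\ge(1+\tfrac12k-a-b-3\epsilon)\log n.\tag{3.8}$$

**PROOF.** Put $s=1+\frac12k-a-b$. Under (3.1), the left side of (3.8) divided by $\log n$ is uniformly Lipschitz in $\lambda_0$. Choose a rational ball $\Omega\ni\lambda_0$ on which it varies by less than $\epsilon$. By genericity and (S1), there are a ball $O\subset N$ about $\theta_0$ and a subanalytic selection $\lambda(\vartheta)\in B_{ab}(\vartheta)\cap\Omega$ on $O$.

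Let $F_n$ be the set of $\theta\in O$ at which (3.1) holds and (3.8) fails. Suppose that $|F_n|\ge\alpha>0$ infinitely often, and take $\alpha'$ from Lemma 4. Since the design is good, there is a set $F'$ with $|O\setminus F'|\le\alpha'$ on which $R_n(\lambda(\vartheta))\le Cn^{b+\epsilon}$ for all $n$.

Let $\delta_n=n^{-1/2}\log n$ and

$$\mathcal E_\theta=\Big\{n^{-1}\sum_1^n|x_i-\xi(\theta)|^2\le\delta_n^2,\ \ |\bar y_n-\mu(\theta)|\le\delta_n\Big\}.$$

By Markov's inequality, $P_\theta(\mathcal E_\theta)\to1$ uniformly on $F_n$. If $\theta\in F_n$, $\lambda\in\Omega\cap\Theta$ and $|G_\lambda(\theta)|^2\le1/n$, then the divergence of $P_\theta$ from $P_\lambda$ is

$$\tfrac12E_\theta\sum_1^n|\Delta_{\theta\lambda}(x_i)|^2\le(s-2\epsilon+o(1))\log n.$$

It is also at least $P_\theta(\mathcal E_\theta)\log(1/P_\lambda(\mathcal E_\theta))-\log2$. Hence, uniformly,

$$P_\lambda(\mathcal E_\theta)\ge n^{-s+2\epsilon-o(1)}.\tag{3.9}$$

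For any sample, the bi-Lipschitz property shows that the set of $\theta\in O$ for which $\mathcal E_\theta$ occurs has measure at most $C\delta_n^k$. On $\mathcal E_\theta$, (2.3) gives $L(\xi(\theta),\lambda)\le2n^{-1}\sum L(x_i,\lambda)+C\delta_n^2$. Thus

$$\int_OL(\xi(\theta),\lambda)P_\lambda(\mathcal E_\theta)\,d\theta\le C\delta_n^k\{R_n(\lambda)/n+\delta_n^2\}.\tag{3.10}$$

Combining (3.9) and (3.10), we find that $\int_{F_n}T_{1/n}(\vartheta,\theta)\,d\theta\le n^{-a-\epsilon+o(1)}$ uniformly in $\vartheta\in F'$. This contradicts (2.7). □

**PROOF OF THEOREM 1(i).** Suppose that, in every neighborhood of the generic point $\theta_0$, the measure of the set defined by (3.1) fails to tend to 0. We shall show that $c(\theta_0)\le c'$. This suffices. A countable covering then shows that $|\{\theta\in U:c(\theta)>c',\ R_n(\theta)\le c'\log n\}|\to0$ for each $c'$, and $c$ is finite and measurable.

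Apply Lemma 5 for all rational $Q,\pi,\delta,\epsilon$. Apply Lemma 6 for all rational $a,b,\epsilon$ and a countable dense set of $\lambda_0$ in each $B_{ab}(\theta_0)$. A diagonal choice gives $\theta_j\to\theta_0$ and $n_j\to\infty$ satisfying (3.1), along which each of these inequalities eventually holds.

Let $\nu_j$ be the expected occupation measure of the levels under $\theta_j$, divided by $\log n_j$. Let $r_j=E_{\theta_j}K_{n_j}/\log n_j$ and $\xi_0=\xi(\theta_0)$. Pass to a subsequence along which $\nu_j\to\nu$ vaguely on $X\setminus\{\xi_0\}$ and

$$\int(x-\xi(\theta_j))(x-\xi(\theta_j))^Td\nu_j\to S+\int(x-\xi_0)(x-\xi_0)^Td\nu.$$

The matrix $S$ is positive semidefinite and is supported on the directions of the box containing $\xi_0$. If $\kappa>0$, we may also assume that $r_j\to r<\infty$; if $\kappa=0$, read $\kappa r$ as 0. Taylor expansion at $\xi(\theta_j)$ in (3.1) and (3.8) yields

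$$\operatorname{tr}(HS)+\kappa r+\int L(x,\theta_0)\,d\nu\le c',\tag{3.11}$$

$$\tfrac12\operatorname{tr}(D_{\theta_0\lambda}SD_{\theta_0\lambda}^T)+\tfrac12\int|\Delta_{\theta_0\lambda}|^2d\nu\ge h(\theta_0,\lambda)-\rho(\lambda).\tag{3.12}$$

To get (3.12), one first obtains the lower bound $1+\frac12k-a-b$ on the dense subset of $B_{ab}(\theta_0)$. It extends to all of $B_{ab}(\theta_0)$ by dominated convergence. Then let $a\downarrow\gamma(\theta_0,\lambda)$ and $b\downarrow\rho(\lambda)$. Only those $\lambda$ with $G_\lambda(\theta_0)=0$ need be considered.

We claim that for each $\epsilon>0$ there is a holding rule with

$$S_\tau\le S+\epsilon\mathbf I',\qquad\kappa/E\tau\le\kappa r+\epsilon,\tag{3.13}$$

where $\mathbf I'$ is the projection onto the directions of the box. If $\kappa=0$, then (3.2) with $\pi=0$ and $\delta\downarrow0$ gives $S\ge\Gamma$, and a sufficiently short rule will do.

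If $\kappa>0$, then (3.2) gives $\operatorname{tr}(QS)+\pi r\ge g(Q,\pi)$ for rational positive definite $Q$ and rational $\pi\ge0$. By monotonicity of $g$, this extends to all $Q\ge0$ and $\pi\ge0$. The pairs $(S_\tau,1/E\tau)$ form a convex set, because holding rules may be mixed. The separation theorem, applied to the closure of the set of pairs that dominate one of them, gives (3.13).

Write $S+\epsilon\mathbf I'-S_\tau=\sum_le_le_l^T$. For small $\delta$, masses $\delta^{-2}$ at the levels $\xi_0+\delta e_l$ reproduce the contribution of this matrix to the loss and to the information, up to an error $\epsilon$. The error is uniform over $\lambda$ with $G_\lambda(\theta_0)=0$. With the same accuracy, we may delete a small neighborhood of $\xi_0$ from $\nu$ and replace the remainder by a finitely supported measure. By (2.4) and (2.5), adding $C\epsilon\nu_0$ restores (1.10). The resulting pair has value at most $c'+C\epsilon$. Hence $c(\theta_0)\le c'$.

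The almost everywhere statement follows by passing to a subsequence. □

**PROOF OF THEOREM 2.** By (S1), almost every regular point outside $U$ has a neighborhood in which $J$ has constant rank and (1.5) fails. On a smaller neighborhood choose an analytic vector field $e(\theta)\in\ker J(\theta)$ with $\xi'e\ne0$. Put $\theta_n=\theta+n^{-1/4}e(\theta)$.

If the theorem is false, then by Egorov's theorem $R_n=o(n^{1/2})$ uniformly on a compact subset $F$ of positive measure in one such neighborhood. The image of $F$ under $\theta\mapsto\theta_n$ has measure tending to $|F|$ and lies in shrinking neighborhoods of $F$. So for large $n$ we can choose $\theta\in F$ with $\theta_n\in F$.

Since $|\Delta_{\theta\theta_n}(x)|\le C(n^{-1/4}|x-\xi(\theta)|+n^{-1/2})$, the divergence of $P_\theta$ from $P_{\theta_n}$ is bounded. But under either parameter, $\bar x_n$ is within $o_P(n^{-1/4})$ of the best level, and the two best levels are at least $C^{-1}n^{-1/4}$ apart. The two laws are therefore asymptotically singular, a contradiction. □

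## 4. A design that attains the bound

The design consists of *runs*, each suited to a small set of parameter values. Fix $\theta_0\in U$, and take $N,c',\tau,\nu,\omega,r_0,I_0,I_1$ from Lemmas 1 and 3. We shall choose a small $\epsilon$, and then $\eta\le\epsilon$ so small that $V_\eta$ lies within distance $r_0/2$ of $\theta_0$. Let $\Pi$ be the projection onto $\{|u|\le\eta\}$.

In the first stage of a run, each atom $x$ of $\nu$ is used $\lceil\nu(\{x\})\log n\rceil$ times in succession. The second stage has up to $n$ observations, numbered afresh, at levels $x_i=\xi(u_i)$ with $u_1=0$. Put

$$o_i=u_i+J_0^T\{y_i-\mu(u_i)\}.\tag{4.1}$$

The choice $u_{i+1}=\bar o_i$ would be the scheme (1.14) of [9]. We instead update only at times prescribed by $\tau$.

Interpolate the partial sums of the $o_i$ by independent standard Brownian bridges. Let $m(t)$, $t\ge1$, be the resulting process divided by $t$. Put $t_0=1$ and $t_{j+1}=t_je^{\tau_j}$, where $\tau_j$ is the rule $\tau$ applied, with fresh randomization, to

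$$Z_j(s)=(t_je^s)^{1/2}\{m(t_je^s)-m(t_j)\}.$$

Set $m^*(t)=m(t_j)$ for $t_j\le t<t_{j+1}$, and $u_{i+1}=\Pi m^*(i)$. By the definition of a holding rule, $\zeta(t)=m^*(t)-m(t)$ satisfies

$$|\zeta(t)|\le Ct^{-1/2}.\tag{4.2}$$

Let $\mathcal L_t$ be the log likelihood of the first stage together with the first $t$ observations of the second. Let

$$V(t)=\{(u',v')\in V_\eta:\ |u'-u_{t+1}|\le t^{-1/2}\}.$$

After observation $t$, the run is *abandoned* unless two conditions hold. First, at most $(1/E\tau+\epsilon)\log n$ of the $t_j$ are $\le t$. Second, for all $\theta'\in V(t)$ and all $\lambda\in\Theta$,

$$\mathcal L_t(\theta')-\mathcal L_t(\lambda)\ge\tfrac18t|G_\lambda(\theta')|^2+I_0(\lambda)\log t+(I_1(\lambda)-\omega)\log n.\tag{4.3}$$

In Lemma 7 the second stage is continued regardless of abandonment. There, and in the proof of Lemma 8(i), the constants $C$ do not depend on $\epsilon$ or $\eta$. As before, $w_i=x_i-\xi(\theta)$.

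**LEMMA 7.** (i) *If $\theta=(u,v)\in N$ and $d_u=|u-\Pi u|$, then for $T\ge2$,*

$$\sum_1^T|u_i-u|^2\le C\Big\{Td_u^2+\log T+\sum_1^T|\bar\varepsilon_i|^2\Big\}.\tag{4.4}$$

(ii) *Given $\epsilon$, let $\eta$ be small enough. Then, with probability tending to* 1 *uniformly in $\theta\in V_{\eta/2}$, at most $(1/E\tau+\epsilon)\log n$ of the $t_j$ are $\le n$, and for all $t\le n+1$,*

$$t|u_t-u|^2\le C\eta^2\log n,\qquad\Big|\sum_1^tw_iw_i^T-S_\tau\log t\Big|\le C\epsilon\log n.\tag{4.5}$$

**PROOF.** By (2.1), $o_i=u+J_0^T\varepsilon_i+e_i$, where $e_i$ is predictable and $|e_i|\le\frac14|u_i-u|$. Hence

$$|u_{i+1}-u|\le d_u+|\zeta(i)|+|\bar\varepsilon_i|+|\bar e_i|.\tag{4.6}$$

By Hardy's inequality, the $l^2$ norm of $(\bar e_i)_{i\le T}$ is at most half that of $(u_i-u)_{i\le T}$. With (4.2), this proves (i).

Now let $\theta\in V_{\eta/2}$, so that $|e_i|\le C\eta|u_i-u|$. Corollary 1 of [9], applied to linear combinations of the coordinates, gives

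$$\sum_1^t\bar\varepsilon_i\bar\varepsilon_i^T=\mathbf I\log t+o(\log t)\quad\text{a.s.}\tag{4.7}$$

By (i), we therefore have

$$\sum_1^n|e_i|^2\le C\eta^2\log n\tag{4.8}$$

both in expectation and with probability tending to 1. Since $t|\bar e_t|^2\le\sum_1^t|e_i|^2$, the first part of (4.5) follows from (4.6) and the law of the iterated logarithm.

The projection leaves $u+\zeta(i)+J_0^T\bar\varepsilon_i$ unchanged unless $|\zeta(i)|+|\bar\varepsilon_i|>\eta/2$, and the sum of its squared displacements has bounded expectation. Consequently, with probability tending to 1, $(w_{i+1})_{i\le n}$ is within $l^2$ distance $C\eta(\log n)^{1/2}$ of $(A\{\zeta(i)+m(i)-u\})_{i\le n}$. Likewise $(m(i)-u)$ is within this distance of $(J_0^T\bar\varepsilon_i)$. In view of (4.7), it remains to prove the bound on the number of $t_j$ and, for all $t\le n$,

$$\Big|\sum_1^t\zeta(i)\zeta(i)^T-(\Sigma_\tau-\mathbf I)\log t\Big|\le\epsilon\log n,\qquad\Big|\sum_1^t\zeta(i)(m(i)-u)^T\Big|\le\epsilon\log n.\tag{4.9}$$

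Suppose first that all $e_i=0$. Then $m(t)=u+W(t)/t$ for a Wiener process $W$. By time inversion, $m$ has independent normal increments with covariance $\mathbf I\,dt/t^2$. Thus the $Z_j$ solve (1.6), and the pairs

$$\Big(\tau_j,\ \int_{t_j}^{t_{j+1}}\zeta\zeta^Tdt\Big)$$

are bounded and i.i.d., with mean $(E\tau,(\Sigma_\tau-\mathbf I)E\tau)$. Hoeffding's maximal inequality gives the bound on the count, and the first part of (4.9) with an integral in place of the sum and with $\epsilon/2$ in place of $\epsilon$. The exceptional probability is $O(n^{-\alpha})$, where $\alpha>0$ does not depend on $\eta$.

The sum and the integral differ by $O(\log\log n)$. Indeed, each interval $[i,i+1]$ contributes at most $C/i$, and only $O(\log n)$ of them contain a $t_j$. Outside an event of probability $O(1/n)$, each of the others contributes at most $Ci^{-3/2}\log n$.

For the second part of (4.9), put $\chi_i=\sum_1^i\zeta(l)$, so that $|\chi_i|\le Ci^{1/2}$. Partial summation turns the sum into

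$$\chi_t(m(t)-u)^T-\sum_{i<t}\chi_i\{m(i+1)-m(i)\}^T.$$

The first term is at most $Ct^{1/2}|m(t)-u|$. The second is a martingale for the filtration generated by the increments of $m$ and the randomization of the $\tau_j$. Its increments are conditionally normal, with total variance at most $C\log n$. Normal tail bounds again give an exceptional probability $O(n^{-\alpha})$, after decreasing $\alpha$.

Finally, the log likelihood ratio of the actual model to the one with $e_i=0$ is $\sum\{e_i^TJ_0^T\varepsilon_i+\frac12|e_i|^2\}$. By (4.8), it is at most $C\eta^2\log n$ with probability tending to 1. The actual exceptional probability is thus $o(1)+O(n^{C\eta^2-\alpha})$, which tends to 0 for small $\eta$. □

**LEMMA 8.** *For suitable $\epsilon$ and $\eta$, the expected cost $R_n^*$ of a run has the following properties, for $n\ge2$.*

(i) *Uniformly on $V_{\eta/2}$, the probability of abandonment tends to* 0, *and $R_n^*\le c'\log n$ for large $n$.*

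(ii) *For each $\lambda\in\Theta$, $\sup_nR_n^*(\lambda)/(n^{\rho(\lambda)}\log n)<\infty$.*

(iii) *For each $\lambda\in\Theta$ and each positive integer $j$,*
$$R_n^*(\lambda)\le C_*^{\,l(\lambda,j)}\,n^{\rho(\lambda)+1/j}\log n.$$
*Here $C_*\ge2$ depends only on the run, and the finite exponent $l(\lambda,j)$ does not depend on the run.*

**PROOF.** (i) Let $\theta\in V_{\eta/2}$. Write $\Delta_{\theta\lambda}(x_i)=G+\varphi_i$, where $G=G_\lambda(\theta)$. The second stage contributes

$$\tfrac12t|G|^2+G^T\sum_1^t(\varphi_i+\varepsilon_i)+\tfrac12\sum_1^t|\varphi_i|^2+\sum_1^t\varphi_i^T\varepsilon_i$$

to $\mathcal L_t(\theta)-\mathcal L_t(\lambda)$. The following estimates hold simultaneously for all $t\le n$ and all $\lambda$, with probability tending to 1 uniformly in $\theta$.

By (4.5) and the law of the iterated logarithm, $|\sum_1^t(\varphi_i+\varepsilon_i)|\le C\eta(t\log n)^{1/2}$. So the second term is at most $\frac14t|G|^2+C\eta^2\log n$ in absolute value. Since $|w_i|\le C\eta$, the third term is $I_0(\lambda)\log t+O(\epsilon\log n)$.

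For the fourth term, expand $\varphi_i$ to second order in $w_i$; the coefficients and the remainder constant are bounded uniformly in $\lambda$. The martingales

$$\sum w_i\otimes\varepsilon_i,\qquad\sum w_i\otimes w_i\otimes\varepsilon_i,\qquad\sum|w_i|^3(|\varepsilon_i|-E|\varepsilon_i|)$$

have variances $O(\log n)$, and $\sum|w_i|^3\le C\eta\log n$. By Doob's inequality, the fourth term is $O(\eta\log n)$.

The first stage contributes $(I_1(\lambda)+O(\eta))\log n$, by the law of large numbers. Altogether,

$$\big|\mathcal L_t(\theta)-\mathcal L_t(\lambda)-\tfrac12t|G|^2-I_0(\lambda)\log t-I_1(\lambda)\log n\big|\le\tfrac14t|G|^2+C\epsilon\log n.\tag{4.10}$$

If $\theta'=(u',v')\in V(t)$, then $t|u'-u|^2\le C\eta^2\log n$ by (4.5). Also $|G_{\theta'}(\theta)|\le C|u-u'|$ and $I_0(\theta')+I_1(\theta')\le C\eta^2$. So (4.10) with $\lambda=\theta'$ gives $\mathcal L_t(\theta)-\mathcal L_t(\theta')\le C\epsilon\log n$. Moreover, $|G_\lambda(\theta')|^2\le2|G|^2+C|u-u'|^2$. Thus (4.10) implies (4.3) as soon as $C\epsilon<\omega$, and the probability of abandonment tends to 0.

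On the event (4.5), the loss in the second stage is at most $(\operatorname{tr}(HS_\tau)+C\epsilon)\log n$. By (4.4), this loss divided by $\log n$ is bounded in $L^2$, so the complementary event contributes $o(\log n)$ to its mean. The first stage loses at most $(\int L(x,\theta_0)\,d\nu+C\eta)\log n+O(1)$. The number of changes never exceeds $(1/E\tau+\epsilon)\log n+O(1)$. This proves (i) for small $\epsilon$.

(ii) and (iii). Constants may now depend on the run, but not on $\lambda$. The first stage and the changes of level cost at most $C\log n$. Let $\mathcal A_t$ be the event that the run survives the check at time $t$. The likelihood ratio $\exp\{\mathcal L_t(\theta')-\mathcal L_t(\lambda)\}$ has mean 1 under $P_\lambda$. Hence, for fixed $\theta'\in V_\eta$,

$$P_\lambda(\mathcal A_t,\ \theta'\in V(t))\le e^{-t|G_\lambda(\theta')|^2/8}\,t^{-I_0(\lambda)}\,n^{\omega-I_1(\lambda)}.\tag{4.11}$$

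Note also that $|V(t)|\ge C^{-1}t^{-k/2}$.

Suppose first that $\lambda=(u,v)\in N$. Then $|G_\lambda|\ge\frac34d_u$ on $V_\eta$. Integrating (4.11) shows that $P_\lambda(\mathcal A_t)\le C/n$ for $Cd_u^{-2}\log n\le t\le n$. By (2.2) and (4.4), the earlier observations have expected loss at most $C\log n$. Thus $R_n^*(\lambda)\le C\log n$ on $N$.

Now let $\lambda\notin N$, and put

$$\gamma^*=\min\Big\{p+2,\ \inf_{|\theta-\theta_0|\le r_0}\gamma(\theta,\lambda)\Big\}.$$

By (2.6), $I_1(\lambda)\ge\omega$ and $I_0(\lambda)+I_1(\lambda)\ge1+\frac12k-\gamma^*-\rho(\lambda)+2\omega$. By (2.3), $L(x_{t+1},\lambda)$ is at most $C/t$ plus twice the average of $L(\xi(\cdot),\lambda)$ over $V(t)$. Therefore (4.11) gives

$$E_\lambda\{L(x_{t+1},\lambda);\mathcal A_t\}\le\frac Ct+Ct^{-1+\rho(\lambda)+\gamma^*-\omega}\int_{V_\eta}L(\xi(\theta'),\lambda)\,e^{-t|G_\lambda(\theta')|^2/8}\,d\theta'.$$

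For $0\le a\le p+2$ we have $e^{-z/8}\le Cz^{-a}$. Summing over $t$, we obtain

$$R_n^*(\lambda)\le C\log n\,\Big\{1+n^{\rho(\lambda)+(\gamma^*-\omega-a)^+}\int_{V_\eta}L(\xi(\theta'),\lambda)|G_\lambda(\theta')|^{-2a}d\theta'\Big\}.\tag{4.12}$$

For $a=(\gamma^*-\omega)^+$ the integral is finite, by (1.8) and compactness. This proves (ii).

For (iii), round this $a$ down to a multiple of $1/j$. Let $U_a$ be the open subanalytic set of points of $U$ near which the integrand is integrable. It contains the ball $|\theta-\theta_0|\le r_0$, so $V_\eta$ is at distance at least $r_0/2$ from its complement.

The integral over the points at distance at least $\delta$ from the complement of $U_a$ is finite. By Lemma 2 without parameters, it is at most $\delta^{-l}$ for all $\delta\le\frac12$, with $l$ depending only on $\lambda$ and $a$. For given $j$, only finitely many values of $a$ occur. Taking $\delta=r_0/2$ in (4.12) proves (iii). □

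**PROOF OF THEOREM 1(ii).** Associate with a run the interiors $O$ of $V_{\eta/4}$ and $O'$ of $V_{\eta/2}$, and its bound $c'$. By Lemma 3 and Lindelöf's theorem, there is a sequence of runs, with data $O_j,O_j',c_j$, such that the $O_j$ cover $U$ and

$$\inf\{c_j:\theta\in O_j\}\le c(\theta)\qquad\text{for every generic }\theta.\tag{4.13}$$

Let $C_j(\theta)$ be the supremum in Lemma 8(ii) for run $j$. Choose numbers $C_j'$, at least as large as the constants $C_*$ of these runs, with $|\{\theta\in U:C_j(\theta)>C_j'\}|\le2^{-j}$. By the Borel–Cantelli lemma, almost every $\theta\in U$ satisfies

$$C_j(\theta)\le C_j'\qquad\text{for all large }j.\tag{4.14}$$

For a positive integer $m$, let $2\delta_m$ be the least distance from $O_j$ to the complement of $O_j'$ among $j\le m$. By (1.3), some finite set of levels separates any two parameter values at distance at least $\delta_m$. Use each of these levels $\lceil(\log n)^{1/2}\rceil$ times. The least squares estimate $\hat\theta$ from this pilot sample satisfies, uniformly on $\Theta$,

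$$P_\theta(|\hat\theta-\theta|\ge\delta_m)\le C\exp\{-C^{-1}(\log n)^{1/2}\},$$

with $C$ depending on $m$.

An *attempt* consists of a pilot sample followed by one run. The run is the one with least $c_j$ among those $j\le m$ for which $\hat\theta$ is at distance less than $\delta_m$ from $O_j$. If there is none, the attempt is abandoned. When $|\hat\theta-\theta|<\delta_m$, every $j\le m$ with $\theta\in O_j$ is eligible, and every eligible $j$ has $\theta\in O_j'$.

Let $m=m_n\to\infty$ so slowly that the following hold for large $n$. The pilot sample has size $o(\log n)$ and error probability at most $(\log n)^{-2}$. For all $j\le m_n$, we have $C_j'\le\log n$, and run $j$ has abandonment probability at most $1/m_n$ and expected cost at most $c_j\log n$ throughout $O_j'$.

The design makes attempts, each with fresh data, until the $n$ observations are used up or $\lceil\log n\rceil$ attempts have been abandoned. In the latter case it finishes with the design assumed in the theorem. Cutting a run or that design short can only reduce its cost.

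Fix $\lambda\in\Theta$. By Lemma 8(iii), for each $j$ the total expected cost of the attempts is at most $n^{\rho(\lambda)+1/j}$ times a power of $\log n$. So the design is good outside $U$. If $\theta\in U$, each attempt is abandoned with probability $p_n\to0$. The final phase is then reached with probability at most $p_n^{\log n}=o(1/n)$, and its expected cost is $o(1)$. So the design is good on $U$ as well.

Finally, let $\theta$ be generic and satisfy (4.14). Since $\rho(\theta)=0$, every run with $j\le m_n$ has expected cost $O((\log n)^2)$. Pilot errors therefore add only $O(1)$ to the expected cost of an attempt. By (4.13), this cost is at most $(c(\theta)+o(1))\log n$. The expected number of attempts is at most $1/(1-p_n)\to1$. Hence $\limsup R_n(\theta)/\log n\le c(\theta)$, and part (i) gives equality almost everywhere. □

## 5. Two linear regression models

**PROOF OF COROLLARY 1.** At an interior point, $J=(-\beta,0)$ and $\xi'=(1,0)$. Thus (1.5) holds, with $k=1$, $H=1$ and $\Gamma=\beta^{-2}$. An alternative with $G_\lambda=0$ has the same root and a nonzero slope, so $\gamma=\frac32$ and $h=0$. The constraints (1.10) are therefore vacuous, and with $\pi=\kappa\beta^2$,

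$$\beta^2c=\inf_\tau\frac{E\int_0^\tau(1+Z^2)\,ds+\pi}{E\tau}.\tag{5.1}$$

For $\pi=0$ this equals 1. Let $\pi>0$. The ratio $F(z)/z=\int_0^1e^{-z^2(1-t^2)/2}dt$ decreases strictly from 1 to 0. Hence $2\int_0^a\{aF(z)/F(a)-z\}\,dz$ increases from 0 to $\infty$ with $a$, and (1.11) has a unique solution.

Write $f=a/F(a)$. Let $\Psi$ be the even function with $\Psi(0)=0$, with $\Psi'(z)=2(fF(z)-z)$ on $[0,a]$, and with $\Psi'=0$ beyond $a$. Then $\Psi'$ is Lipschitz and $0\le\Psi\le\Psi(a)=\pi$. Since $F'=1-zF$,

$$1+z^2+\tfrac12\Psi''+\tfrac12z\Psi'=f\qquad\text{for }|z|<a.$$

As $\Psi''(a-)\le0$, we have $f\le1+a^2$. So the left side is at least $f$ for $|z|>a$. Itô's formula gives

$$fE\tau\le E\int_0^\tau(1+Z^2)\,ds+\pi$$

for every holding rule. Equality holds for the exit time from $(-a,a)$, which has finite mean and is an increasing limit of holding rules. Thus (5.1) equals $f$. □

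The optimal rule in this example keeps the current level until it differs from the current estimate of the root by $a$ standard errors. For $\kappa=0$ we recover the constant of [9].

**PROOF OF COROLLARY 2.** We first exhibit a good design. Abbasi-Yadkori, Pál and Szepesvári [1] construct confidence ellipsoids for a linear model with bounded regressors and parameter. With probability at least $1-1/n$, all of them contain the true value $\lambda$. On that event, for any $\lambda_i\in\Theta$ chosen from the ellipsoid available before observation $i$, the errors $e_i=M(x_i,\lambda_i)-M(x_i,\lambda)$ satisfy $\sum_1^ne_i^2=O((\log n)^2)$.

Choose $(x_i,\lambda_i)$ to minimize $\ell$, preferring $x_i\in\{0,1,2\}$ in ties. On the event above, $\ell(x_i,\lambda_i)\le\min_X\ell(\cdot,\lambda)$. If $1<x_i<2$, then $M(x_i,\lambda_i)=0$, and so $L(x_i,\lambda)\le e_i^2$. Otherwise $L(x_i,\lambda)\le C|e_i|$ and $L(x_i,\lambda)$ takes one of three fixed values, so $L(x_i,\lambda)\le C(\lambda)e_i^2$. Hence $R_n(\lambda)=O((\log n)^2)$ for every $\lambda$.

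Now let $\theta=(\alpha,\beta)$ be as stated. Then $\xi=-\alpha/\beta$, $J=(1,\xi)$ and $\xi'=-J/\beta$. Thus $\theta\in U$, with $k=1$, $\Gamma=\beta^{-2}$ and $H=\beta^2$.

The alternatives with $G_\lambda(\theta)=0$ are the points $\lambda=s\theta$ of $\Theta$, and for them $\Delta_{\theta\lambda}=(1-s)M(\cdot,\theta)$. If $|s|\ge s_0$, then $L(\xi(\cdot),\lambda)=G_\lambda^2$ and $h=0$. If $0<|s|<s_0$, the loss at $\xi(\theta)$ is positive and the zero of $G_\lambda$ is simple, so $h=1$. If $s=0$, the loss is positive and $G_\lambda\equiv0$, so $h=\frac32$. The constraints (1.10) therefore reduce to

$$\Sigma_\tau+\int M(x,\theta)^2d\nu\ge\max\{3,\ 2/(1-s_0)^2\}.$$

Here $\Sigma_\tau$ exceeds 1 and can be made arbitrarily close to 1. A unit of the left side costs 1 if it comes from $\Sigma_\tau$ or from levels in $[1,2]$. It costs $(\alpha^2-b)/\alpha^2=1-s_0^2$ if it comes from the level 0. Minimizing gives (1.12). □
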